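\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Dg}{diag}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{On the undecidability of extinction in Metzler positive systems on hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive system dies out if its state converges to the origin. For an irreducible Metzler system on a uniform hypergraph, the sign of one Perron eigenvalue tells whether a positive state dies out. In this paper, we show that no algorithm can play this role on directed non-uniform hypergraphs. More precisely, we construct one system $\dot x=A_1x+A_2x^2$, with a rational irreducible Hurwitz Metzler matrix $A_1$ and a rational irreducible nonnegative tensor $A_2$, for which deciding whether a given rational state dies out is equivalent to the halting problem. Next, we prove the same for one SIS epidemic model on a strongly connected directed hypergraph whose hyperedges have at most twelve nodes. Both systems are strongly monotone. The proof expresses halting by a residue and realizes the resulting integral exactly as an extinction threshold. Finally, we show that exactness is necessary. For every rational SIS model with a strongly connected pairwise layer and a linearly stable healthy state, extinction can be decided off the boundary of the domain of attraction, which is a null set.
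\end{abstract}

\begin{IEEEkeywords}
Hypergraphs, Metzler tensors, Monotone systems, Domain of attraction, SIS epidemics, Undecidability
\end{IEEEkeywords}

\section{Introduction}

Many spreading and growth processes are driven by groups as well as by pairs \cite{iacopini,cisneros}. Their mean-field models are polynomial systems on hypergraphs in which the nodes reinforce each other. The first question about such a model is whether the process dies out. For the SIS model on a strongly connected graph, the answer is the same for all nonzero initial states and is given by the sign of a Perron eigenvalue \cite{lajmanovich}. Cui, Zhang, Jard\'on-Kojakhmetov and Cao \cite{cui} introduced Metzler tensors and obtained the corresponding criterion on uniform hypergraphs, in terms of the Perron-H-eigenvalue.

On a non-uniform hypergraph, small initial states may die out while large ones persist. The object of interest is then the domain of attraction of the origin. It is known explicitly for the scalar simplicial SIS model \cite{iacopini,cisneros}. For networks, sufficient conditions for global extinction are given in \cite{cui,cisneros}, conditions for bistability in \cite{cisneros}, and inner estimates of the domain of attraction, in discrete time, in \cite{cuidiscrete}. The general non-uniform case is left open in \cite{cui}. So is the analysis of a uniform system under a feedback of a different order. One would like a criterion that reads the tensors and the initial state and tells whether the process dies out.

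For general differential equations, several related problems are unsolvable. Finite-time blow-up is undecidable for polynomial systems \cite{denef,gbc}, and an analytic map can have a noncomputable basin of attraction \cite{gz}. In replicator dynamics, reachability is undecidable \cite{andrade} and basin probabilities can be noncomputable \cite{hirota}. Recently, Lyapunov stability and global asymptotic stability of polynomial systems were shown to be undecidable \cite{korda,shevchenko}. None of these results concerns monotone systems, which are far more rigid. In an irreducible cooperative system, almost every bounded solution approaches the equilibria \cite{hirsch}. Smale \cite{smale} showed that arbitrary dynamics can still be placed on an invariant hypersurface. However, that hypersurface repels in the cooperative case, and a solution lying on it stays there whatever it computes. It is thus unclear whether a computation can influence extinction at all.

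The contributions of this paper are as follows. Firstly, we construct bounded and arbitrarily slow Lotka--Volterra solutions for which a discounted integral equals $1$ exactly when a given machine does not halt (Theorem~\ref{thm:test}). Secondly, we make this integral the extinction threshold of a positive system. It follows that extinction from a rational state is undecidable for one fixed system with two irreducible Metzler layers, of orders two and three (Theorem~\ref{thm:metzler}). Thirdly, we prove the same for one fixed SIS model whose hyperedges have at most twelve nodes (Theorem~\ref{thm:sis}). To our knowledge, these are the first undecidability results for the asymptotic behavior of strongly monotone polynomial flows. Finally, for SIS models with an irreducible Hurwitz linearization at the origin, we give an algorithm that decides extinction off the boundary of the domain of attraction (Theorem~\ref{thm:positive}). Our hypergraphs are directed, and the simplicial SIS model, with at most three nodes per hyperedge, is not covered by the undecidability result.

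\emph{Notation:} For vectors, $a>b$ ($a\ge b$) means that $a_i>b_i$ ($a_i\ge b_i$) for all $i$. The vectors of all ones and all zeros are $\mathbf 1$ and $\mathbf 0$. For polynomials, $p\succeq q$ means that all coefficients of $p-q$ are nonnegative. The flow of a system is $\phi_t$, and $\omega(x)$ is the limit set of $x$. Symbols introduced within a proof are local to it.

\section{Preliminaries on tensors, hypergraphs and computability}

For a tensor $A$ of order $j+1$ and dimension $n$, let
$(Ax^j)_i=\sum A_{ii_1\cdots i_j}x_{i_1}\cdots x_{i_j}$. A nonzero entry is the weight of a directed hyperedge with tail $i$ and heads $i_1,\dots,i_j$. The tensor is \emph{Metzler} if all entries other than $A_{i\cdots i}$ are nonnegative \cite{cui}. It is \emph{irreducible} if, for every nonempty proper index set $I$, some entry with $i\in I$ and $i_1,\dots,i_j\notin I$ is nonzero.

We consider Metzler systems on the nonnegative orthant,
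\begin{equation}\label{eq:metzler}
\dot x=A_1x+A_2x^2+\dots+A_dx^d,
\end{equation}
where each $A_j$ is Metzler, and SIS models \cite{cisneros} on $[0,1]^n$,
\begin{equation}\label{eq:sis}
\dot x=-Dx+(I-\Dg(x))(C_1x+C_2x^2+\dots+C_dx^d),
\end{equation}
where $D$ is positive diagonal and each $C_j$ is nonnegative. In both cases, the state space is positively invariant, the Jacobian is Metzler, and the flow preserves the order $\le$. We write $\mathcal D$ for the set of initial states whose solution converges to the origin.

Let $K\subset\mathbb N$ be the halting set. We use the Davis--Putnam--Robinson--Matiyasevich theorem in the following form.

\begin{lemma}[\cite{matiyasevich}]\label{lem:dprm}
There is a polynomial $\mathcal P$ with integer coefficients such that $m\in K$ if and only if $\mathcal P(m,y_1,\dots,y_l)=0$ for some $y\in\mathbb Z^l$.
\end{lemma}

Suppose that a system has rational coefficients and a Hurwitz Jacobian at the origin. Then the rational points of $\mathcal D$ are recursively enumerable: a quadratic Lyapunov function gives a neighborhood of the origin inside $\mathcal D$, and validated numerical integration detects when a solution enters it. We say that extinction is \emph{equivalent to the halting problem} for such a system if, in addition, there is a computable sequence of rational states $x^m>\mathbf 0$ such that $x^m\in\mathcal D$ exactly when $m\in K$.

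We also recall the limit set dichotomy for smooth strongly monotone semiflows, as it applies to \eqref{eq:sis}.

\begin{lemma}[\cite{smiththieme}, {\cite[Ch.~2]{smith}}]\label{lem:dichotomy}
Consider \eqref{eq:sis} with $C_1$ irreducible, and let $y<x$. Then either $p<p'$ for all $p\in\omega(y)$ and $p'\in\omega(x)$, or both solutions converge to the same equilibrium.
\end{lemma}

\section{An exact halting test in a Lotka--Volterra system}

We first express halting by the divergence of an integral. The passage from Diophantine equations to trigonometric functions of one variable follows Richardson \cite{richardson}; see also \cite[Ch.~9]{matiyasevich}.

\begin{lemma}\label{lem:growth}
There are a polynomial vector field $g$ and a polynomial $q$, both with integer coefficients, and computable rational sequences $w^m$ and $\psi^m\in(0,1]$ with the following property. The solution of
\[
\dot w=g(w),\qquad \dot\psi=q(w)\psi,\qquad (w,\psi)(0)=(w^m,\psi^m)
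\]
satisfies $\|w(t)\|_\infty\le1$ for all $t\ge0$. Moreover, $\int_0^\infty\psi\,dt\le1$ if $m\notin K$, and $\int_0^\infty\psi\,dt=\infty$ if $m\in K$.
\end{lemma}

\begin{proof}
Let $d\ge1$ bound the degree of $\mathcal P$. For $y=(y_0,\dots,y_l)$, define the polynomial
\[
E_0(m,y)=(y_0-3)^2+y_0^{2d}\,\mathcal P(m,y_1/y_0,\dots,y_l/y_0)^2 .
\]
On the lattice $\pi\mathbb Z^{l+1}$ we have $E_0\ge9$, except where $y_0=\pi$ and $\mathcal P$ vanishes. At such points $E_0<1$. Choose an integer polynomial $E_1(m,y)$ that bounds $\|\nabla_yE_0(m,y')\|_2^2$ whenever $\|y'-y\|_\infty\le2$, and set
\[
E=E_0+E_1\sum_{j=0}^l\sin^2y_j-2 .
\]
The distance $r$ from $y$ to the lattice satisfies $r^2\le4\sum_j\sin^2y_j$. If $m\notin K$, then $E_0\ge9-\sqrt{E_1}\,r\ge8-E_1r^2/4$, and so $E\ge1$ everywhere. If $m\in K$, then $E<-1$ on a ball around some lattice point $\hat y$.

Consider the curve $y_j(s)=s\sin(s^{2j+1})$. Let $k$ be large and $s_{-1}=k$. For $j=0,\dots,l$, choose $s_j\in[s_{j-1},s_{j-1}+2\pi k^{-2j}]$ with $y_j(s_j)=\hat y_j$. This is possible because the phase $s^{2j+1}$ advances by at least $2\pi$ on that interval. Since $s_l-s_j=O(k^{-2j-2})$ and $y_j'=O(k^{2j+1})$, we get $y(s_l)=\hat y+O(1/k)$. Hence, for $m\in K$ and all large $k$, we have $E(m,y(s))<-1$ on a subinterval of $[k,\infty)$ of length $k^{-2l-2}$. Therefore
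\begin{equation}\label{eq:int}
\int_0^\infty e^{-sE(m,y(s))}\,ds
\end{equation}
is infinite if $m\in K$, and at most $1$ otherwise.

Let $\vartheta(s)$ collect the sines and cosines of all $s^{2j+1}$ and $y_j(s)$. The derivatives of $\vartheta$ and $sE$ with respect to $s$ are integer polynomials in $(m,s,\vartheta)$. Let $\nu$ bound their degrees. Put $\rho=1/(1+m+s)$ and $\mu=m\rho$, so that $m=\mu/\rho$ and $s=(1-\rho-\mu)/\rho$. Change time by $\dot s=\rho^\nu$, $s(0)=0$. Then $w=(\rho,\mu,\vartheta)$ and $\psi=\rho^\nu e^{-sE}$ satisfy equations of the required form, with rational initial values. Finally, $s\to\infty$ as $t\to\infty$, so $\int_0^\infty\psi\,dt$ equals \eqref{eq:int}.
\end{proof}

A divergent integral produces a pole of a Riccati equation, which is close to the blow-up arguments of \cite{denef,gbc}. We now pass beside this pole in complex time. The solution then stays bounded, and the pole is recorded by a residue.

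\begin{thm}\label{thm:test}
There are positive integers $N,B$ with the following property. For every $\kappa>0$, there are a rational matrix $L=(L_{ab})_{a,b=0}^N$, with $|L_{ab}|\le\kappa$ and $L_{0b}=0$, and a computable rational sequence $z^m$ with $z^m_0=z^m_1=1$, such that the solution of
\begin{equation}\label{eq:lv}
\frac{dz}{d\tau}=\Dg(z)Lz,\qquad z(0)=z^m,
\end{equation}
stays in $[1/B,B]^{N+1}$, and
\[
J_m=\int_0^\infty e^{-\tau}z_1(\tau)\,d\tau
\]
satisfies $J_m=1$ if $m\notin K$ and $J_m>1$ if $m\in K$.
\end{thm}

\begin{proof}
Take $w,\psi$ from Lemma~\ref{lem:growth}. Let $C\ge1$ be an integer bounding $|q|$ on the complex polydisc $\|w\|_\infty\le2$. By Cauchy's existence theorem, there is a rational $h_0\in(0,1/(2C)]$, independent of $m$, such that $w$ and $\psi$ extend holomorphically to a neighborhood of the half-strip $\{t+iy: t\ge0,\ |y|\le h_0\}$, with $\|w\|_\infty\le2$. On the half-strip,
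\begin{equation}\label{eq:phase}
\psi(t+iy)=\psi(t)e^{\varkappa},\qquad |\varkappa|\le\tfrac12 .
\end{equation}
Fix an integer $M>C$, let $\varepsilon_0=3^{-CM}/2$, and define
\[
\Phi(\zeta)=1-\varepsilon_0\int_0^\zeta\psi,\qquad F=\frac{\varepsilon_0\psi}{\Phi}=-\frac{\Phi'}{\Phi}.
\]
Then $F'=q(w)F+F^2$, and $F(0)$ is rational.

Firstly, we bound $F$. By \eqref{eq:phase}, the number $\Phi(t+iy)-\Phi(t)$ makes an angle of at most $1/2$ with the imaginary axis, and its imaginary part has modulus at least $\varepsilon_0\psi(t)|y|/2$. Since $\Phi(t)$ is real, $|\Phi(t+iy)|\ge\frac12\max\{\varepsilon_0\psi(t)|y|,|\Phi(t)|\}$. Thus
\begin{equation}\label{eq:F}
|F(t+iy)|\le\min\Big\{\frac4{|y|},\ \frac{4\varepsilon_0\psi(t)}{|\Phi(t)|}\Big\}.
\end{equation}
In particular, all poles of $F$ in the half-strip are real. On the real axis, $\Phi'<0$. If $m\notin K$, then $\Phi(t)\ge1/2$ and there is no pole. If $m\in K$, there is exactly one pole $t_0>0$, and its residue is $-1$.

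Next, consider the path
\[
\zeta(t)=t+ih_0a(t)^2,\qquad a(t)=1-e^{-t/M}.
\]
For $t\le M$, the bound $\psi(t)\le e^{Ct}$ gives $\varepsilon_0\psi(t)\le1/2\le\Phi(t)$. For $t\ge M$, we have $\im\zeta\ge h_0/3$. Hence \eqref{eq:F} gives $|F|\le12/h_0$ along the whole path, for all $m$ and $M$. Put
\[
\chi=e^{-iMh_0a^2},\qquad h(t)=\im\big(\chi\,F(\zeta)\,\dot\zeta\big),
\]
and note that $h(0)=0$. The integral $\int_0^\infty e^{-Mt}h\,dt$ is the imaginary part of $\int e^{-M\zeta}F\,d\zeta$ along the path. It is therefore $1/(2i)$ times the integral over the clockwise contour that goes out along the path and returns along its complex conjugate. The contour may be closed by a distant vertical segment, because $|\Phi(t)|\ge1/2$ for large $t$, so that $F=O(e^{Ct})$ by \eqref{eq:F}. The residue theorem gives
\begin{equation}\label{eq:residue}
\int_0^\infty e^{-Mt}h(t)\,dt=\begin{cases}0,& m\notin K,\\ \pi e^{-Mt_0},& m\in K.\end{cases}
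\end{equation}

Finally, let $v$ collect $a$ and the real and imaginary parts of $w(\zeta)$, $F(\zeta)$ and $\chi$. We have
\[
\dot a=\frac{1-a}M,\qquad \dot\zeta=1+\frac{2ih_0a(1-a)}M,\qquad \dot\chi=-2ih_0a(1-a)\chi .
\]
So $\dot v$, $h$ and $\dot h$ are fixed rational polynomials in $(v,1/M)$, and $v(0)$ is rational and computable. Choose an integer $b$, independent of $m$ and $M$, that bounds $|h|$ and all $|v_j|$. The variables $Z_1=1+h/(2b)$ and $Z_{j+1}=1+v_j/(2b)$ lie in $[1/2,3/2]$. Each $\dot Z_j/Z_j$ is a Laurent polynomial in $Z$ whose coefficients are polynomials in $1/M$. Following Brenig \cite{brenig}, let $z_0=1$ and $z_1=Z_1$, and let $z_2,\dots,z_N$ be the other monomials that occur. The logarithmic derivative of a monomial is an integer combination of the $\dot Z_j/Z_j$. Hence $\dot z=\Dg(z)\tilde Lz$, where row $0$ of $\tilde L$ vanishes and $\tilde L$ is bounded uniformly in $M$. The number $N$ and the bounds on $z$ do not depend on $M$. Set $\tau=Mt$ and $L=\tilde L/M$, with $M$ large. The claim on $J_m$ follows from \eqref{eq:residue}.
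\end{proof}

\begin{remark}
It is essential that $N$ and $B$ do not depend on $\kappa$. This allows us to insert \eqref{eq:lv} into a fixed positive system as a perturbation that changes the sign of no coefficient.
\end{remark}

\section{Positive systems with twin nodes on a hypergraph}\label{sec:twins}

In this section, we make $J_m$ an extinction threshold. The network has one node with state $Y$, and one pair of \emph{twin} nodes with states $X_a^\pm$ for each $a\in\mathcal A=\{0,1,\dots,N,*\}$. There are $n=2N+5$ nodes, whose states we also list as $X_1,\dots,X_n$. Put
\[
V=\sum_{i=1}^nX_i,\qquad \xi_a=X_a^+-X_a^-,\qquad U=X_*^++X_*^- .
\]
The ratios $\xi_a/\xi_0$ for $1\le a\le N$ will follow \eqref{eq:lv}, the pair $*$ will carry the discount factor, and the total mass $V$ will have its threshold near $1$. For $c\ge0$, we consider
\begin{equation}\label{eq:scaled}
\dot X_i=-X_i+s_iP_i(X),\qquad s_i=1-ncX_i .
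\end{equation}
Suppose that $P_i\succeq0$ and $P_i(\mathbf 0)=0$. For $c=0$, this is a Metzler system. For $c>0$, it is an SIS model in the variables $x=ncX$. Let $S=1-cV$, which is the mean of the $s_i$.

The following lemma shows that the factors $s_i$ do not prevent exact control of $V$ and of the ratios of the $\xi_a$.

\begin{lemma}\label{lem:twins}
Given polynomials $\Pi$, $\tilde P_Y$, and $r_a,b_a$ for $a\in\mathcal A$, define
\[
\tilde P_a^\pm=b_as_a^\mp-r_aX_a^\mp,\qquad
\bar P=\frac1n\Big(\Pi-\sum_is_i\tilde P_i\Big),\qquad P_i=\bar P+S\tilde P_i .
\]
Then the solutions of \eqref{eq:scaled} satisfy
\[
\dot V=-V+S\Pi,\qquad \dot\xi_a=(-1-nc\bar P+Sr_a)\,\xi_a .
\]
\end{lemma}

\begin{proof}
Since $\sum_is_i=nS$, we have $\sum_is_iP_i=S\Pi$. In $s_a^+P_a^+-s_a^-P_a^-$, the terms with $b_a$ cancel. It remains to use $s_a^+-s_a^-=-nc\xi_a$ and $s_a^+X_a^--s_a^-X_a^+=-\xi_a$.
\end{proof}

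Next, we need a reference system that keeps $\xi_0$ close to $V$. We adapt the approximate majority protocol of \cite{angluin}, in which opposite opinions cancel into an undecided state, here $Y$. Let $W=V-U$ and $\Delta=V^3-W^3$. For $\beta\in[1,1.04]$, define
\[
g_0=\dots=g_N=W^2\big(W+\tfrac12Y\big)-\tfrac1{10}\Delta,\qquad
g_*=g_0+\beta\big(V^3-\tfrac{11}{10}\xi_0^3\big),
\]
and define the quartic field $G$ by
\begin{align*}
G_a^\pm&=W^2X_a^\pm\big(W+\tfrac12Y-X_a^\mp\big)+\tfrac1{10}\Delta X_a^\mp\qquad(0\le a\le N),\\
G_*^\pm&=g_*X_*^\pm,\qquad G_Y=V^4-\sum_{a\in\mathcal A}(G_a^++G_a^-).
\end{align*}
Then $\sum_iG_i=V^4$ and $G_a^+-G_a^-=g_a\xi_a$. Furthermore, let $\eta=1/(100NB)$ and
\begin{gather*}
\mathcal C=\{X\ge\mathbf 0:\ \xi_0\ge0,\ \ \eta\xi_0/B\le\xi_a\le\eta B\xi_0\ \text{ for }1\le a\le N\},\\
\Gamma=Y+3\sum_{a=0}^NX_a^-+100\,U .
\end{gather*}
Since $\sum_{a=0}^N\xi_a\ge V-\Gamma$ on the orthant, we have
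\begin{equation}\label{eq:xi0}
\xi_0\ge0.99\,(V-\Gamma)\quad\text{on }\mathcal C.
\end{equation}

\begin{lemma}\label{lem:reference}
The following hold.
\begin{itemize}
\item[(1)] $G_i\succeq0$ for all $i$ and all $\beta\in[1,1.04]$.
\item[(2)] There are $\gamma,\gamma'\in(0,1/4)$ with the following property. If a polynomial field of degree at most $12$ is coefficientwise within $\gamma'$ of $-X+G|_{\beta=1}$, then $\dot\Gamma<0$ at every point of $\mathcal C$ with $\Gamma=\gamma$ and $1\le V\le1+\gamma'$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) For $0\le a\le N$, use $W\succeq X_a^\mp$ and $\Delta\succeq3UW^2$. From $-W^3\preceq\xi_0^3\preceq W^3$, we get
\[
0\preceq g_*\preceq(1.5+2.1\beta)W^3+\Delta .
\]
Using $V^4=W^4+UW^3+\Delta V$, we compute
\[
G_Y=W^2\Big(\tfrac12Y(W+Y)+2\sum_{a=0}^NX_a^+X_a^-\Big)
+\Big[\Delta V+UW^3-\tfrac1{10}\Delta(W-Y)-Ug_*\Big].
\]
The bracket is $\succeq0.9\,\Delta W-(0.5+2.1\beta)UW^3\succeq(2.2-2.1\beta)UW^3\succeq0$.

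(2) Consider $\dot X=-X+G$ with $\beta=1$, at points of $\mathcal C$ with $V=1$. The bracket above is then at most $1-W^4\le4U$. Up to errors $O(\Gamma^2)$, and using \eqref{eq:xi0}, we have
\begin{gather*}
\dot Y\le-\tfrac12Y+2\sum_{a=0}^NX_a^+X_a^-+4U,\qquad
\dot X_a^-=-X_a^+X_a^-+0.3\,UX_a^+\quad(0\le a\le N),\\
\dot U=(1-1.1\,\xi_0^3)U\le-0.06\,U .
\end{gather*}
Hence $\dot\Gamma\le-\frac12Y-\sum_{a=0}^NX_a^+X_a^--U+O(\Gamma^2)$. For small $\Gamma$, we have $X_a^+\ge\xi_a\ge\eta/(2B)$ for $0\le a\le N$. Thus, for a small $\gamma>0$, $\dot\Gamma$ is negative on the compact set $\mathcal C\cap\{\Gamma=\gamma,V=1\}$. The existence of $\gamma'$ follows by compactness.
\end{proof}

We now define the system. It depends on small rational parameters $\delta,\kappa,\theta>0$ and $\alpha,\varepsilon,c\ge0$, in one of two regimes:
\[
\text{(M)}\quad\alpha=\varepsilon=c=0;\qquad\qquad
\text{(S)}\quad\alpha=\delta/2,\quad 0<c<\varepsilon .
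\]
Let $\bar\delta=1-\delta$ and $\beta=\bar\delta/(1-2\delta)$. Define the following functions of $V$:
\begin{gather*}
Q=1+\varepsilon V,\qquad \bar Q=\tfrac12(Q+S),\qquad R=\bar Q^3Q^2,\qquad \Psi=V\bar Q/Q^2,\\
\sigma=\varphi(\Psi)-\varphi_1,\qquad\text{where}\quad \varphi(y)=y^3+\alpha(y^2+y),\quad \varphi_1=\varphi(\Psi(1)).
\end{gather*}
Differentiation gives $\Psi'=S/Q^3$. So $\sigma$ is increasing on $[0,2]$ for small $c$, and $\sigma(1)=0$. For small parameters, $\varphi-\varphi_1$ has simple roots. Hence there are unique polynomials $p_1,p_2$, of degrees at most $2$ and $1$, with
\begin{equation}\label{eq:bezout}
p_1\varphi'=3+p_2\,(\varphi-\varphi_1).
\end{equation}
They have rational coefficients that depend continuously on the parameters. Put
\[
f(V)=\bar\delta\,V\bar QQ^9\,\Theta\,\sigma .
\]
Here $\Theta=1$ if $c=0$. If $c>0$, then $\Theta=S+\Theta_0$, where the constant $\Theta_0=-1/(\bar\delta\bar QQ^9\sigma)|_{V=1/c}$ makes the polynomial $V+f$ divisible by $S$.

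In regime (M), these definitions reduce to
\[
S=Q=\bar Q=R=\Theta=1,\qquad \Psi=V,\qquad \sigma=V^3-1,\qquad p_1(y)=y,\qquad p_2=3 .
\]
The additional factors in regime (S) supply the divisibility by $S$ that Lemma~\ref{lem:twins} requires, and positive coefficients in every degree.

Take $L$ from Theorem~\ref{thm:test}. Write $z_0=1$ and $z_a=\xi_a/(\eta\xi_0)$ for $1\le a\le N$, and set
\begin{align*}
H&=-\theta\xi_*^3,& \Lambda&=\bar\delta\,Q^8\Psi\varphi'(\Psi)\,\Theta+SR\,p_2(\Psi)H,\\
T&=\tfrac{33}{10}\bar\delta\,SR\,\xi_0^3,& E&=\tfrac13\bar\delta\alpha\,Q^8(2\Psi^2+\Psi).
\end{align*}
We define $P_i$ by Lemma~\ref{lem:twins}, with the data
\begin{equation}\label{eq:data}
\begin{aligned}
r_a&=(1-2\delta)Rg_0+T(Lz)_a, & b_a&=(1-2\delta)R\,(G_a^++g_aX_a^-)\qquad(0\le a\le N),\\
r_*&=r_0+\tfrac13\big(\Lambda-T+T(Lz)_1\big), & b_*&=(1-2\delta)R\,(G_*^++g_*X_*^-)+EU,\\
\tilde P_Y&=(1-2\delta)RG_Y, & \Pi&=(V+f)/S+RQ^3p_1(\Psi)H .
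\end{aligned}
\end{equation}
All of these are rational polynomials without constant term, because $Q^2\Psi$ and $\xi_0z_a$ are polynomials.

\begin{lemma}\label{lem:positive}
Choose $\delta$, then $\varepsilon$ and $c$ in regime (S), and then $\kappa$ and $\theta$, each small enough given the previous choices. Then \eqref{eq:scaled} satisfies the hypothesis of Lemma~\ref{lem:reference}(2). Moreover:
\begin{itemize}
\item[(M)] $P_i-\delta V/n$ is a quartic form in which every monomial has a positive coefficient.
\item[(S)] $P_i$ has degree $11$ and no constant term, and every monomial of degree $1,\dots,11$ has a positive coefficient.
\end{itemize}
\end{lemma}

\begin{proof}
In \eqref{eq:data}, the degrees of $r_a$, $b_a$ and $\tilde P_Y$ are at most $9$, and the degree of $\Pi$ is at most $11$. Hence $\deg P_i\le11$. In regime (M), the $r_a$ are cubic forms, $b_a$ and $\tilde P_Y$ are quartic forms, and $\Pi=\delta V+\bar\delta V^4+VH$. Thus no monomials occur other than the stated ones.

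For fixed $\delta$ and $\varepsilon$, the coefficients are continuous at $(c,L,\theta)=(0,0,0)$. Indeed, in regime (S), $\Psi(1/c)=1/(2\varepsilon+2c)$ and $Q(1/c)\to\infty$ as $c\to0$, so $\Theta_0\to0$. Also, $(V+f)/S$ is the truncation of $(V+f)\sum_j(cV)^j$ at degree $11$. It therefore suffices to treat the case $c=0$, $L=0$, $\theta=0$.

In this case, $Q^8\Psi^3=RV^3$ gives $r_*=(1-2\delta)Rg_*+E$. Hence $\tilde P_i=(1-2\delta)RG_i$, with the additional term $EX_*^\pm$ at the two nodes of the pair $*$. By Lemma~\ref{lem:reference}(1), $\tilde P_i\succeq0$. Furthermore,
\[
n\bar P=\Pi-(1-2\delta)RV^4-EU\succeq\Pi-(1-2\delta)RV^4-EV=:\Xi(V),
\]
where
\[
\Pi=V+\bar\delta\big(V^4\bar Q^4Q^3+\alpha V^3\bar Q^3Q^5+\alpha V^2\bar Q^2Q^7-\varphi_1V\bar QQ^9\big).
\]
In regime (M), $\Xi=\delta V+\delta V^4$. In regime (S), as $\varepsilon\to0$, the coefficients of $V,\dots,V^4$ in $\Xi$ tend to
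\[
\delta^2,\qquad \tfrac23\bar\delta\alpha,\qquad \tfrac13\bar\delta\alpha,\qquad \delta .
\]
Now let $1\le j\le7$. The term $V^4R\,(\bar\delta\bar QQ-1+2\delta)$ contributes a positive multiple of $\varepsilon^j$ to the coefficient of $V^{4+j}$. Every other term of $\Xi$ is $V^i$, with $i\le3$, times a polynomial in $\varepsilon V$ with bounded coefficients, and so contributes $O(\varepsilon^{j+1})$. Hence the coefficients of $V,\dots,V^{11}$ are positive for small $\varepsilon$. Since $P_i\succeq\Xi(V)/n$, positivity follows in both regimes.

Finally, $\tilde P_i\to G_i|_{\beta=1}$ and $\bar P\to0$ as $\delta,\varepsilon\to0$. This gives the hypothesis of Lemma~\ref{lem:reference}(2).
\end{proof}

We can now prove the main result of this section.

\begin{thm}\label{thm:core}
In each regime, there are rational parameters as in Lemma~\ref{lem:positive} and a computable sequence of rational states $X^m>\mathbf 0$ such that the following hold for \eqref{eq:scaled}. The Jacobian at the origin is Hurwitz. If $m\in K$, the solution from $X^m$ converges to the origin. If $m\notin K$, it satisfies $1<V(t)<2$ for all $t\ge0$.
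\end{thm}

\begin{proof}
Firstly, we derive an exact identity. By Lemma~\ref{lem:twins}, each $\xi_a$ stays positive if it is so initially, and
\begin{equation}\label{eq:V}
\dot V=f(V)+SRQ^3p_1(\Psi)H .
\end{equation}
Define a new time by $\dot\tau=ST$, $\tau(0)=0$. For $1\le a\le N$, we have $\dot z_a/z_a=S(r_a-r_0)=\dot\tau\,(Lz)_a$. So $z$ follows the equation in \eqref{eq:lv} in the time $\tau$. Put
\[
u=\frac{10\,\theta\,\xi_*^3}{11\,\bar\delta\,z_1\xi_0^3}>0 .
\]
Then $\dot u/u=3S(r_*-r_0)-\dot\tau(Lz)_1=S\Lambda-\dot\tau$. From $\Psi'=S/Q^3$, \eqref{eq:bezout} and \eqref{eq:V}, we obtain
\[
\dot\sigma=\varphi'(\Psi)\frac{S}{Q^3}\dot V=S\Lambda\sigma+3S^2RH=S\Lambda\sigma-uz_1\dot\tau .
\]
Therefore $\frac{d}{dt}(\sigma/u)=\dot\tau\,(\sigma/u-z_1)$. If $\sigma=u$ at $t=0$, it follows that
\begin{equation}\label{eq:exact}
\sigma(V)=u\,\Sigma(\tau),\qquad \Sigma(\tau)=e^\tau\Big(1-\int_0^\tau e^{-\tau'}z_1(\tau')\,d\tau'\Big).
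\end{equation}

Next, we choose the initial states. Fix a small rational $\eta'>0$ and a rational $V_0\in(1,1+\gamma')$. Define $X^m$ by
\[
Y=X_a^-=\eta'\ \ (a\in\mathcal A),\qquad \xi_a=\eta z_a^m\xi_0\ \ (1\le a\le N),\qquad \xi_*=\eta'\xi_0,
\]
where $\xi_0>0$ is determined by $V=V_0$. We take $\eta'$ so small, in terms of $n$ and $\gamma$, that $\Gamma(X^m)<\gamma$. Set $\theta=11\bar\delta\,\sigma(V_0)/(10\eta'^3)$. Since $z_1^m=1$, we have $\sigma=u$ at $X^m$ for every $m$. The number $\theta$ is rational and tends to $0$ as $V_0\to1$. We may therefore assume that Lemma~\ref{lem:positive} applies and that $\theta B^2<\sigma(1+\gamma')$.

Let $[0,t_1)$ be the maximal interval on which $\Gamma<\gamma$ and $1<V<1+\gamma'$. On this interval, $\tau$ increases, so $X\in\mathcal C$ by Theorem~\ref{thm:test}. By \eqref{eq:xi0}, $\xi_0\ge1/2\ge U\ge\xi_*$. Hence $\dot\tau$ has a positive lower bound, and $u\le\theta B$. Since $J_m\ge1$, we have
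\[
\Sigma(\tau)\le e^\tau\int_\tau^\infty e^{-\tau'}z_1(\tau')\,d\tau'\le B .
\]
Thus $\sigma(V)\le\theta B^2$, and the solution cannot leave through $V=1+\gamma'$. By Lemma~\ref{lem:reference}(2), it cannot leave through $\Gamma=\gamma$. Hence, if $t_1<\infty$, then $V(t_1)=1$ and $\Sigma(\tau(t_1))=0$.

If $m\notin K$, then $J_m=1$ and $\Sigma$ is always positive. So $t_1=\infty$, as claimed. If $m\in K$, then $J_m>1$ and $\Sigma(\tau)<0$ for large $\tau$. By \eqref{eq:exact}, this forces $t_1<\infty$.

It remains to show that $V\to0$ once $V=1$. For small parameters, $f<0$ on $(0,1)$, $f'(0)<0$, and $p_1(\Psi)>0$ for $V\in[1/2,1]$. Moreover, $-\theta V^3\le H<0$. So the last term of \eqref{eq:V} is negative for $V\in[1/2,1]$. For $V\le1/2$, it is at most $|f(V)|/2$ if $\theta$ is small. Hence $\dot V<0$ at $V=1$, and $\dot V\le f(V)/2$ for $V<1$. This gives $V\to0$.

Finally, by \eqref{eq:V}, the Jacobian at the origin is a Metzler matrix whose column sums equal $f'(0)<0$. It is therefore Hurwitz.
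\end{proof}

\section{Metzler-tensor-based systems on a non-uniform hypergraph}

Regime (M) gives a Metzler system with layers of orders two and five. We now lower the second order to three.

\begin{thm}\label{thm:metzler}
There are a rational irreducible Hurwitz Metzler matrix $A_1$ and a rational irreducible nonnegative tensor $A_2$ of order three such that, for the system
\begin{equation}\label{eq:two}
\dot x=A_1x+A_2x^2,
\end{equation}
extinction is equivalent to the halting problem.
\end{thm}

\begin{proof}
Write the system of regime (M) as $\dot X=JX+\hat P(X)$. Here $J=-I+\frac\delta n\mathbf 1\mathbf 1^\top$, and each $\hat P_i$ is a quartic form with all coefficients positive. Introduce $x_{ijk}=X_iX_jX_k$ for all ordered triples. The linear part of $\dot x$ is $A_1x$, where
\[
A_1=J\otimes I\otimes I+I\otimes J\otimes I+I\otimes I\otimes J .
\]
This matrix is irreducible and Metzler. It is Hurwitz because $A_1\mathbf 1=-3\bar\delta\,\mathbf 1$. The remaining part of $\dot x_{ijk}$ is
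\[
\hat P_iX_jX_k+X_i\hat P_jX_k+X_iX_j\hat P_k,
\]
a form of degree six with nonnegative coefficients. Divide the coefficient of each monomial equally among all ways of writing it as a product of two coordinates of $x$. This defines $A_2\ge0$.

If two triples $\mathsf a,\mathsf b$ differ in one position, then $x_{\mathsf b}^2$ has a positive coefficient in $\dot x_{\mathsf a}$. Every nonempty proper set of triples contains some $\mathsf a$ with such a neighbor $\mathsf b$ outside the set. So $A_2$ is irreducible. The solution of \eqref{eq:two} from $x^m=X^m\otimes X^m\otimes X^m$ is $X(t)\otimes X(t)\otimes X(t)$, and Theorem~\ref{thm:core} completes the proof.
\end{proof}

\begin{remark}
The number of layers and their orders are minimal. With one irreducible Metzler layer, a positive state dies out exactly when the Perron-H-eigenvalue is negative. This follows from \cite{cui}, together with the observation that a zero eigenvalue gives arbitrarily small positive equilibria. The sign of this eigenvalue is decidable \cite{tarski}. One may also read \eqref{eq:two} as the uniform system $\dot x=A_2x^2+u$ under the feedback $u=A_1x$. Thus, for the feedback of a different order proposed in \cite{cui}, it is undecidable which states a given controller steers to the origin.
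\end{remark}

\section{Application to an SIS epidemic model on a non-uniform hypergraph}

Large solutions of \eqref{eq:two} blow up. The next result shows that undecidability persists in an epidemic model, where the state space is compact.

\begin{thm}\label{thm:sis}
There is an SIS model \eqref{eq:sis} with $D=I$, $d=11$, positive rational tensors $C_1,\dots,C_{11}$, and $C_1-I$ Hurwitz, for which extinction is equivalent to the halting problem.
\end{thm}

\begin{proof}
Use regime (S) with $c<1/(2n)$, and put $x=ncX$. Then
\[
\dot x_i=-x_i+(1-x_i)\,nc\,P_i\big(x/(nc)\big).
\]
By Lemma~\ref{lem:positive}, this is \eqref{eq:sis} with positive rational tensors. The states $x^m=ncX^m$ lie in $(0,1)^n$. Now apply Theorem~\ref{thm:core}.
\end{proof}

Neither weights nor repeated nodes within a hyperedge are needed.

\begin{cor}\label{cor:unweighted}
Extinction is equivalent to the halting problem for an SIS model with unit healing rates and a single rational infection rate, on an unweighted directed hypergraph whose pairwise layer is strongly connected and whose hyperedges consist of at most twelve distinct nodes.
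\end{cor}

\begin{proof}
Let $1/\beta_0$ be a common denominator of the coefficients in Theorem~\ref{thm:sis}. The coefficient of a monomial $\prod_jx_j^{k_j}$ in $(C_1x+\dots+C_{11}x^{11})_i$ is then $\beta_0n_{ik}$, for a positive integer $n_{ik}$. Replace each node by $\nu$ copies. Make each copy of $i$ the tail of exactly $n_{ik}$ different hyperedges whose heads comprise $k_j$ copies of $j$ for each $j$, with all nodes distinct. This is possible for large $\nu$. Among the pairwise edges, include those from copy $l$ of $i$ to copy $l+1$ (mod $\nu$) of $j$, for all $i,j,l$. The pairwise layer is then strongly connected.

With infection rate $\beta_0$, the states in which all copies agree form an invariant set that carries the original dynamics. The Perron vector of $C_1-I$ lifts to a positive eigenvector of the new Jacobian at the origin, which is therefore Hurwitz.
\end{proof}

\section{Further discussion}

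\subsection{Consequences for extinction criteria}

\begin{cor}\label{cor:criteria}
For each system in Theorems~\ref{thm:metzler} and~\ref{thm:sis}, the following hold.
\begin{itemize}
\item[(1)] No first-order formula over the real field with rational coefficients characterizes the rational points of $\mathcal D$.
\item[(2)] No sound and algorithmically checkable family of finite certificates covers all rational states outside $\mathcal D$.
\item[(3)] For every sufficiently small neighborhood of the origin, the time that a rational state of $\mathcal D$ needs to enter it is not bounded by any computable function of the bit length of that state.
\end{itemize}
\end{cor}

\begin{proof}
A formula as in (1) would decide $K$, by Tarski's theorem \cite{tarski}. Certificates as in (2) would enumerate the complement of $K$. For (3), note that the solutions from $x^m$ with $m\notin K$ stay uniformly away from the origin. Given a computable bound, numerical integration up to that time would decide $K$.
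\end{proof}

Statement (1) excludes, in particular, any exact criterion made of finitely many semialgebraic conditions with rational coefficients on H-eigenvalues, H-eigenvectors, common positive vectors, or polynomial Lyapunov functions of a prescribed degree.

\subsection{Deciding extinction away from the threshold}

Our reduction relies on exact data. For SIS models, we now show that this cannot be avoided.

\begin{thm}\label{thm:positive}
Consider \eqref{eq:sis} with rational data and with $C_1-D$ irreducible and Hurwitz. The boundary $\partial\mathcal D$ in $(0,1)^n$ has Lebesgue measure zero. Moreover, there is an algorithm that takes the model and a rational $x\in(0,1)^n$, never errs, and decides whether $x\in\mathcal D$ whenever $x\notin\partial\mathcal D$.
\end{thm}

\begin{proof}
The set $\mathcal D$ is relatively open. By monotonicity, if $x<y$ and $y\in\overline{\mathcal D}$, then $x\in\mathcal D$. So every line parallel to $\mathbf 1$ meets $\partial\mathcal D$ at most once, and $\partial\mathcal D$ is null by Fubini's theorem.

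Let $F$ be the vector field. Call a nonzero state $b$ a \emph{barrier} if $F(b)\ge\mathbf 0$. A solution that is above a barrier stays above it. The algorithm runs two searches in parallel. The first is the enumeration of $\mathcal D$ described in Section~II. The second looks for a rational time $t$ and a rational vector $w<\phi_t(x)$ such that some barrier satisfies $b\le w$. The strict inequality can be verified numerically, and the existence of $b$ is decidable \cite{tarski}. It remains to show that, if $x\notin\overline{\mathcal D}$, then $\phi_t(x)>b$ for some $t$ and some barrier $b$. Choose $y\notin\mathcal D$ with $\mathbf 0<y<x$, and apply Lemma~\ref{lem:dichotomy}.

In the first case, let $b$ be the componentwise maximum over $\omega(y)$, which is nonzero. If $p\in\omega(y)$ has $p_i=b_i$, then $F_i(p)=0$ by invariance. Hence $F_i(b)\ge0$, since the Jacobian is Metzler. So $b$ is a barrier that lies strictly below $\omega(x)$.

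In the second case, both solutions converge to a nonzero equilibrium $x^*$, which lies in $(0,1)^n$. Let $\mu$ be the Perron eigenvalue of the Jacobian at $x^*$, with positive right and left eigenvectors $v$ and $\ell$. The difference $h=\phi_t(x)-\phi_t(y)$ is positive and tends to zero, and $\frac d{dt}\ell^\top h=(\mu+o(1))\ell^\top h$. Thus $\mu\le0$. If $\mu<0$, then $x^*-sv$ is a suitable barrier for small $s>0$.

If $\mu=0$, the other eigenvalues have negative real parts, and a center manifold at $x^*$ is a curve tangent to $v$. Both solutions are exponentially asymptotic to solutions on this curve \cite{vanderbauwhede}. Since $h$ does not decay exponentially, one of the latter is nonconstant. If it approaches $x^*$ from below, its velocity is eventually positive, so its points are barriers strictly below $x^*$. If it approaches from above, it does so more slowly than any exponential. Then $\phi_t(x)>x^*$ for large $t$, and $x^*$ is itself a barrier.
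\end{proof}

\section{Conclusions}

In this paper, we showed that extinction from a rational state is undecidable for a fixed Metzler system with one pairwise and one three-body layer, and for a fixed SIS model whose hyperedges have at most twelve nodes. Hence the Perron--Frobenius criterion of the uniform case has no exact algorithmic extension to domains of attraction on directed non-uniform hypergraphs. For SIS models with an irreducible Hurwitz linearization at the origin, the obstruction is confined to the boundary of the domain of attraction.

Three questions remain open. The first is whether Theorem~\ref{thm:sis} holds for the simplicial model, where $d=2$. The second is whether either undecidability result holds on undirected hypergraphs. The third is how few nodes suffice; our number depends on a universal Diophantine polynomial, and we have not tried to minimize it.

\end{document}
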